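# The Worst-Case Bayes Regret of TS-UCB in Linear Bandits with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TS-UCB policy of Baek and Farias scores actions using $m$ posterior samples and a ridge confidence interval. In a $d$-dimensional linear bandit with unit-norm actions, its Bayes regret is $O(d\sqrt T\log T)$. We show that this bound is tight, including the logarithm, for every $m$, provided $d\ge9$ and $T\ge d^C$ for an absolute constant $C$. The hard instance has Gaussian noise, a concentrated prior, and at most four actions per step. Its action sets change over time but are fixed in advance. On such sequences, known algorithms have regret smaller by a factor of $\sqrt{d\log T}$, up to iterated logarithms. The proof uses the scale invariance of the TS-UCB score to make the policy carry out an adaptive experiment that biases its own estimate. In the same range of $d$ and $T$, we also find the exact order of the worst-case regret when the actions have unequal norms. The unit-norm assumption can be dropped at no cost if and only if $\log m=O(d\log T)$.

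## 1. Introduction

This paper concerns the Bayesian linear bandit. An agent repeatedly selects a vector from a given set and observes its inner product with an unknown parameter, plus noise.

Baek and Farias (2020) proposed TS-UCB as an inexpensive improvement on Thompson sampling (TS). The policy estimates the optimal reward from $m$ posterior samples. It then plays the action whose estimated shortfall is smallest relative to its confidence radius. For unit-norm actions, they prove a Bayes regret bound of $O(d\sqrt T\log T)$ for every prior and every $m$. They compare this with a lower bound of $\Omega(d\sqrt T)$, and they conjecture that the assumption on the norms is unnecessary.

**This Paper:** We determine how far that guarantee can be improved. There is good reason to expect it to be loose. A factor of $\sqrt{d\log T}$ in the bound is the radius of a confidence ellipsoid, and TS-UCB never uses this radius, which cancels from its rule. The factor can be real only if the ridge estimate of the optimal action is wrong by order $\sqrt{d\log T}$ standard errors. Errors that large are known to arise from finely tuned adaptive designs. It is less clear that they can arise when a sensible policy chooses among a few actions listed in advance.

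**Our Contributions:** We show that they can. The following statements hold for $d\ge 9$ and $T\ge d^C$, with changing action sets that are fixed in advance.

*For unit-norm actions and every $m$, the worst-case Bayes regret of TS-UCB is $\Theta(d\sqrt T\log T)$.*

*For actions with norms in $[\varrho,1]$, the worst-case Bayes regret of TS-UCB is*
$$\Theta\Big(\min\Big\{T,\;d\sqrt T\log T+\sqrt{dT\log T\cdot\log\min\{m,1/\varrho\}}\Big\}\Big).$$

Both lower bounds use Gaussian noise and at most four actions per step. Theorems 1 and 2 give the formal statements.

The main new tool is a way to program TS-UCB. A fixed action set can act as a conditional statement, and spare coordinates of the ridge estimate can act as memory. A sequence of sets that never reacts to the data can therefore make the policy run an adaptive design.

These are worst-case results, and the constants in our proofs are far from practical. We do not determine the rate for a single fixed action set. Nor do our results conflict with the good empirical performance of TS-UCB.

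### 1.1 Related Literature

The analysis of Baek and Farias rests on the confidence ellipsoid and the elliptical potential lemma of Abbasi-Yadkori et al. (2011). Each contributes a factor of $\sqrt{\log T}$. Our upper bound is their argument with a different confidence level.

Dani et al. (2008) prove a lower bound of $\Omega(d\sqrt T)$ for all algorithms. For sets of $K\le 2^{d/2}$ actions fixed in advance, Li et al. (2019) show that the minimax regret for large $T$ is $\sqrt{dT\log T\log K}$, up to iterated logarithms. Their lower bound is of order $\sqrt{dT\log T}$ for four actions, and reaches $d\sqrt{T\log T}$ only with exponentially many. We borrow their geometric sequence, which makes the potential lemma tight. Jin (2026) shows that adaptively chosen action sets can be harder for all algorithms. In the other direction, Ben Yahmed et al. (2026) improve the usual LinUCB bound by about $\sqrt{\log T}$ on smooth, strongly convex action sets.

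Lai and Wei (1982) give a classical example in which least squares is inconsistent because the regressors accumulate past noise. The design in Section 4.2 is a dyadic version of that example. Lattimore (2023) proves that the continuous-time confidence ellipsoid cannot be improved when the covariates are freely adaptive. Hamidi and Bayati (2020) lead linear TS to bias its estimate in many independent blocks, and then add up the biases in one action. We use the same summation. Our task is to obtain a bias of order $\sqrt{\log T}$ in each block, with all the adaptivity supplied by TS-UCB itself.

Takeno et al. (2024) study the one-sample ratio rule for Gaussian processes, where the estimate and the radius come from the true posterior. On a finite domain, their bound has the logarithm of the number of actions in place of the squared ellipsoid radius. Our priors are not conjugate to the ridge estimate, which the model of Baek and Farias permits.

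Section 2 gives the model, and Section 3 recalls the policy and states the theorems. Section 4 constructs the hard instances. Section 5 outlines the analysis, and Appendix A contains the proofs.

## 2. Model

An instance consists of a prior on $\{\theta\in\mathbb R^d:\|\theta\|\le1\}$, a noise distribution, and finite sets $\mathcal A_1,\dots,\mathcal A_T\subset\mathbb R^d$ fixed in advance. At step $t$, the agent chooses $X_t\in\mathcal A_t$ and observes
$$Y_t=\langle X_t,\theta\rangle+\eta_t.$$
The noise variables are i.i.d., centered, 1-sub-Gaussian, and independent of $\theta$. With $f_t^*(\theta)=\max_{X\in\mathcal A_t}\langle X,\theta\rangle$, define
$$\mathrm{BayesRegret}(T)=\sum_{t=1}^T\mathbb E\big[f_t^*(\theta)-\langle X_t,\theta\rangle\big].$$

For $\varrho\in(0,1]$, let $\mathcal I(d,T,\varrho)$ be the class of instances in which every action has norm in $[\varrho,1]$. Theorem 2 of Baek and Farias covers $\mathcal I(d,T,1)$.

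## 3. Algorithm

Write $\|x\|_M=\sqrt{x^\top Mx}$, and let
$$V_t=I+\sum_{s<t}X_sX_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}Y_sX_s,\qquad w_t(X)=\|X\|_{V_t^{-1}}.$$
At step $t$, TS-UCB draws independent posterior samples $\tilde\theta_1,\dots,\tilde\theta_m$ and sets $\tilde f_t=\frac1m\sum_i f_t^*(\tilde\theta_i)$. It plays an action in $\mathcal A_t$ that minimizes
$$\Psi_t(X)=\frac{\tilde f_t-\langle X,\hat\theta_t\rangle}{w_t(X)}.$$
Our results hold for every way of breaking ties.

### 3.1 Interpretation as a Conditional Statement

Suppose that $\tilde f_t=0$. Then $\Psi_t(X)$ depends only on the direction of $X$. An action $y$ ties with a very short copy of itself, but playing the copy barely changes the estimate.

Now tilt the copy slightly in the direction $-z$, where $y^\top V_t^{-1}z=0$. To first order, its radius is unchanged, so the tie is decided by the sign of $\langle z,\hat\theta_t\rangle$. Offering this pair amounts to the instruction "if $\langle z,\hat\theta_t\rangle>0$, play $y$; otherwise do nothing." This works however good or bad the score of $y$ is.

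A unit-norm constraint does not prevent it. Short vectors can be padded along a direction that has already been measured accurately.

### 3.2 Unit-Norm Actions

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for $d\ge9$ and $T\ge d^C$. There exist sets $\mathcal A_1,\dots,\mathcal A_T$, each with at most four unit vectors, and a vector $\theta^0$ with $\|\theta^0\|\le1/2$, such that with $N(0,1)$ noise TS-UCB has*
$$\mathrm{BayesRegret}(T)\ge c\,d\sqrt T\log T$$
*for every $m\ge1$ and every prior supported on $\{\theta:\|\theta-\theta^0\|\le T^{-1/2}\}$.*

Under these priors, a posterior sample is within $2T^{-1/2}$ of $\theta$, so TS has regret at most $4\sqrt T$. The algorithm of Li et al. (2019), which does not use the prior, has regret $\sqrt{dT\log T}\cdot\mathrm{poly}(\log\log T)$ on the same sets.

### 3.3 General Norms

Let $\mathcal R(d,T,m,\varrho)$ be the supremum of the Bayes regret of TS-UCB over $\mathcal I(d,T,\varrho)$. Write
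$$\Gamma=\log\min\{m,1/\varrho\}.$$

**Theorem 2.** *For $d\ge9$, $T\ge d^C$, $m\ge1$ and $\varrho\in(0,1]$,*
$$\mathcal R(d,T,m,\varrho)=\Theta\Big(\min\Big\{T,\;d\sqrt T\log T+\sqrt{\Gamma\,dT\log T}\Big\}\Big),$$
*with absolute implied constants. The lower bound holds with $N(0,1)$ noise and at most four actions per step.*

Thus, with no lower bound on the norms, the rate $d\sqrt T\log T$ survives exactly when $\log m=O(d\log T)$. This includes any practical number of samples. However, the guarantee of Baek and Farias is uniform in $m$, and in that form it needs an assumption on the norms. The worst-case regret is linear once $\Gamma\ge T/(d\log T)$.

## 4. Hard Instances

From now on, $d\ge9$ and $T\ge d^C$. By increasing $C$, we may assume that $T$ exceeds any given absolute constant. All implied constants are absolute. Both instances have $N(0,1)$ noise.

### 4.1 Common Structure

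Let $n=\lfloor(d-4)/5\rfloor$, so that $d\le13n$. Fix orthonormal vectors
$$e,\ e',\ u,\ o,\qquad p_j,\ q_j,\ c_{j,0},\ c_{j,1},\ h_j\quad(j=1,\dots,n).$$

The *first phase* offers $\{e\}$ for $N=\lceil T/5\rceil$ steps and then $\{e'\}$ for $N$ steps. Afterwards, $w_t(e)$ and $w_t(e')$ are at most $\sqrt{5/T}$.

The *last phase* runs until step $T$ and will have at least $T/2$ steps. It cycles through $j=1,\dots,n$. On visit $k=0,1,\dots$ to index $j$, the action set includes the two *baits*
$$\pm\xi_kh_j+\sqrt{1-\xi_k^2}\;e',\qquad\text{where}\quad \xi_k^2=\omega^2(1+\omega^2)^k,\quad \omega^2=\frac{n\log T}{2T}.$$
Since $k\le T/n$, we have $\xi_k^2\le\omega^2\sqrt T\le1/4$.

Each instance specifies a number $\Lambda\ge200$, and we put
$$\Delta=\Lambda\omega/4.$$
Playing a bait will cost at least $\Delta/2$. We will arrange for one bait to have a ratio below $\Lambda$, while every action other than the baits has a ratio of at least $\Lambda$.

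### 4.2 An Adaptive Design

Let $L=\lfloor(\log_2T)/500\rfloor$ and $\varepsilon=L^{-1/2}$. The following experiment takes place in a plane with orthonormal basis $p,q$, and its responses are pure noise.

Start with $g_0=0$. In stage $k=0,\dots,L$, measure the vector $(q+g_kp)/2$ exactly $4^k$ times. Let $W_k$ be the sum of all responses in stages $0,\dots,k$, and set
$$g_{k+1}=g_k+\varepsilon2^{-k}\operatorname{sign}(W_k).\tag{1}$$

We represent the possible runs by a binary tree. The nodes of depth $k$ are the integers $a\in[2^k,2^{k+1})$. The children of $a$ are $2a$, taken when $W_k<0$, and $2a+1$, taken when $W_k>0$. A node $a$ of depth $k$ determines:

- the vector $y_a$ measured in stage $k$;
- the $2\times2$ ridge design matrix $M_a$ at the end of stage $k$;
- the unit vector $z_a=M_aq/\|M_aq\|$.

If the run is at node $a$, then at the end of stage $k$ its ridge estimate has inner product $W_k/(2\|M_aq\|)$ with $z_a$. So the next branch is the sign of a linear function of the estimate.

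### 4.3 Instance I: A Program for the Design

Set $\Lambda=\sqrt{nL}/250$ and $\theta^0=-\Delta e'$. For large $T$, we have $\Lambda\ge200$ and $\Delta\le1/2$. The prior is any distribution supported within distance $T^{-1/2}$ of $\theta^0$. Each set in the last phase consists of the two baits and
$$z^*=n^{-1/2}(p_1+\dots+p_n).$$

A *middle phase* makes TS-UCB run the design (1) in each plane $\mathrm{span}(p_j,q_j)$. It uses the scales
$$Q=2^L,\quad \sigma=Q^{-10},\quad \nu=Q^{-13},\quad B=Q^{14},\quad \lambda=B^{-4},\quad \tau=B^{-8}.$$
We have $d\le Q$ and $T^{-1/2}\le\tau^2$.

Let $E$ be the span of $u$, $o$ and all the vectors $p_j,q_j,c_{j,0},c_{j,1}$. For $x\in E$ with $\|x\|\le1$, to *offer $x$* means to include in the action set the unit vector
$$\bar x=x+\sqrt{1-\|x\|^2}\;e.$$
Every such action has mean zero under $\theta^0$.

We call $c_{j,0}$ and $c_{j,1}$ *registers*. They store nodes of the tree, and the estimate along $u$ serves as the unit of measurement. There are two instructions, each with a possibly empty list of *tests* $z\in E$.

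- **Play**$(y\mid\text{tests})$ lasts one step. It offers the *payload* $y$ and, for each test $z$, the *shadow* $\tau(y/\|y\|-\lambda z)$.

- **Raise**$(c,a\mid\text{tests})$, for a register $c$ and a node $a$, lasts $Q^{10}$ steps. Each step offers the vectors of Play$(-\nu c\mid\text{tests})$ together with the *stopper*
$$s_a=\tau\Big(\sqrt{1-(a/2Q)^2}\;o-\frac a{2Q}\,u\Big).$$

Besides the vectors $z_a$, we use the tests
$$[c\ge a]=c-\frac{a-1/2}{2Q}\,u,\qquad [c\le a]=\frac{a+1/2}{2Q}\,u-c.$$

The middle phase begins with Play$(\sigma u)$. Then, for $j=1,\dots,n$, it runs the following program, with $y_a$ and $z_a$ taken in $\mathrm{span}(p_j,q_j)$.

> Raise$(c_{j,0},1)$.
>
> For $k=0,\dots,L$, let $c=c_{j,\,k\bmod2}$, let $c'$ be the other register of index $j$, and do the following.
>
> 1. For each node $a$ of depth $k$, repeat Play$(y_a\mid[c\ge a],[c\le a])$ exactly $4^k$ times.
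> 2. If $k<L$, then for each node $a$ of depth $k$ in increasing order, run Raise$(c',2a\mid[c\ge a])$ and then Raise$(c',2a+1\mid[c\ge a],z_a)$.

This is a deterministic list of action sets, each of size at most four. Its length is at most
$$1+n(Q^{10}+2Q^3+2Q^{11})\le Q^{13},$$
which leaves at least $T/2$ steps for the last phase.

### 4.4 Instance II: A Short Optimal Action

This instance is used when $\Gamma\ge2\log T$. Put
$$\kappa=\min\Big\{\Gamma,\frac T{d\log T}\Big\},\qquad \gamma=\sqrt{\frac{\kappa}{10N}},\qquad \Lambda=\frac{\gamma\sqrt N}{2}=\sqrt{\frac\kappa{40}}.$$
For large $T$, we have $\kappa\ge2\log T$ and $\Lambda\ge200$. The prior is uniform on the two points
$$\theta^\pm=\pm\gamma e-\Delta e'.$$
Both lie in the unit ball, since $\gamma^2\le1/2$ and $\Delta^2\le1/1280$. There is no middle phase. Each set in the last phase consists of the two baits, $e$, and $\varrho o$.

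## 5. Outline of Regret Analysis

We use one result from the bandit literature.

**Theorem 3** (Abbasi-Yadkori et al. 2011, Theorem 2 and Lemmas 10 and 11). *Fix $\|\theta\|\le1$ and $\delta\in(0,1)$. Suppose that the actions have norm at most one and the noise is 1-sub-Gaussian. For any policy, with probability at least $1-\delta$,*
$$\|\hat\theta_t-\theta\|_{V_t}\le\beta(\delta):=1+\sqrt{d\log(1+T)+2\log(1/\delta)}\quad\text{for all }t\le T.$$
*Moreover, $\sum_{t\le T}w_t(X_t)\le\sqrt{2dT\log(1+T)}$ surely.*

In Instance I, the design (1) pushes the estimate along each $p_j$ down by order $\sqrt L$. Summing over the planes gives $z^*$ a ratio of order $\sqrt{nL}$. The baits provide no information about $z^*$, so the error is never corrected.

**Proposition 1.** *In Instance I, fix any $m$ and any $\theta$ in the support of the prior. With probability at least $0.09$, TS-UCB plays a bait at every step of the last phase.*

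In Instance II, suppose that $\theta=\theta^-$, so that $\varrho o$ is optimal. A few of the $m$ samples still equal $\theta^+$. They raise $\tilde f_t$ only slightly, but by much more than the radius of $\varrho o$. Only playing $e$ could resolve the uncertainty, and the baits are preferred to $e$.

**Proposition 2.** *In Instance II, given $\theta=\theta^-$, with probability at least $1/2$ TS-UCB plays a bait at every step of the last phase.*

In both instances the regret is $\Omega(T\Delta)=\Omega(\Lambda\sqrt{dT\log T})$. The next proposition shows that no instance is worse than both by more than a constant factor.

**Proposition 3.** *On every instance in $\mathcal I(d,T,\varrho)$, the Bayes regret of TS-UCB is $O\big(\sqrt{(d\log T+\Gamma)\,dT\log T}\big)$.*

Appendix A proves the three propositions and combines them.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

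Baek J, Farias VF (2020). TS-UCB: Improving on Thompson sampling with little to no additional computation. arXiv:2006.06372.

Ben Yahmed A, Abeille M, Janz D, Calauzènes C (2026). Does LinUCB need valid confidence sets? arXiv:2611.04641.

Dani V, Hayes TP, Kakade SM (2008). Stochastic linear optimization under bandit feedback. *COLT*.

Hamidi N, Bayati M (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Jin T (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.

Lai TL, Wei CZ (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10:154–166.

Lattimore T (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2095–2113.

Li Y, Wang Y, Zhou Y (2019). Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*. arXiv:1904.00242.

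Takeno S, Inatsu Y, Karasuyama M, Takeuchi I (2024). Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*.

## Appendix A. Regret Analysis

Let $\mathcal C$ be the event of Theorem 3 with $\delta=1/T$. Since $\beta(1/T)\le2\sqrt{d\log T}$, on $\mathcal C$ we have, after the first phase,
$$|\langle e,\hat\theta_t-\theta\rangle|,\ |\langle e',\hat\theta_t-\theta\rangle|\ \le\ 2\sqrt{5d\log T/T}.\tag{2}$$

We begin with a lemma about the baits and a lemma about the design. The proofs of Lemmas 1–4 are deferred to A.5.

**Lemma 1.** *In either instance, both baits have mean at most $-\Delta/2-T^{-1/2}$. On $\mathcal C$, at every step of the last phase with $\tilde f_t\le\Delta$, some bait $X$ has $\Psi_t(X)<\Lambda$.*

**Lemma 2.** *Run $n$ independent copies of the design (1) with $N(0,1)$ responses. With probability at least $0.74$, the $p$-coordinates of their final ridge estimates sum to at most $-n\sqrt L/240$.*

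### A.1 Proof of Proposition 1

Fix $\theta$ in the support of the prior. All posterior samples are within $T^{-1/2}$ of $\theta^0$, and $f_t^*(\theta^0)=0$ after the first phase. Hence, in the middle and last phases,
$$|\tilde f_t|\le T^{-1/2}.\tag{3}$$

**Idealized statistics.** Along the actual run of TS-UCB, define on $E$
$$V^\circ=I+\sum xx^\top,\qquad S^\circ=\sum\eta\,x,\qquad \vartheta=(V^\circ)^{-1}S^\circ.$$
The sums run over the earlier steps at which a payload $x$ was played, and $\eta$ is the noise at that step. Put
$$\|x\|_\circ=\|x\|_{(V^\circ)^{-1}},\qquad Z(x)=\frac{\langle x,\vartheta\rangle}{\|x\|_\circ}.$$
Playing a shadow or a stopper leaves these statistics unchanged. The matrix $V^\circ$ is block diagonal, with one block for each plane $\mathrm{span}(p_j,q_j)$ and one for each remaining coordinate.

**The good event.** Draw in advance an independent $N(0,1)$ sequence for each plane and each register. Whenever a payload in that block is played, take its noise to be the next unused entry. This does not change the law of the process.

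Let $\eta_u$ be the noise at the step Play$(\sigma u)$. After that step,
$$U:=\langle u,\vartheta\rangle=\frac{\sigma\eta_u}{1+\sigma^2}$$
is constant. So are the *levels*
$$\ell_a:=-Z(s_a)=\frac{aU}{2Q}\Big(1-\frac{a^2}{4Q^2}\cdot\frac{\sigma^2}{1+\sigma^2}\Big)^{-1/2},\qquad 1\le a<2Q.$$
Consider a register $c$ with noise sequence $\zeta_1,\zeta_2,\dots$. After $i$ of its payloads have been played, $Z(c)$ equals
$$r_i=-\frac{\nu(\zeta_1+\dots+\zeta_i)}{\sqrt{1+i\nu^2}}.$$

Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** The event $\mathcal C$ occurs, and $|\eta_t|\le Q/2$ throughout the middle phase.
- **(G2)** $\eta_u\in[1,2]$.
- **(G3)** When the design (1) is run on the noise sequences of the $n$ planes, the conclusion of Lemma 2 holds.
- **(G4)** In those runs, $|W_k|\ge Q^{-3}$ for every stage $k$.
- **(G5)** For every register, $\max_{i\le Q^{10}}r_i\ge3\sigma$.
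- **(G6)** For every register, $|r_i-\ell_a|\ge B^{-2}$ for all $0\le i\le Q^{10}$ and all nodes $a$.

**Lemma 3.** $\Pr(\mathcal G)\ge0.09$.

We work on $\mathcal G$ for the rest of this subsection. By (G2), $U\in[\sigma/2,2\sigma]$, and the levels are positive, increasing in $a$, and at most $2\sigma$.

The next lemma says that the padding and the short vectors have a negligible effect on the scores.

**Lemma 4.** *At every step of the middle phase, and at every step of the last phase before which $z^*$ has not been played,*
$$|\Psi_t(\bar x)+Z(x)|\le B^{-6}\qquad\text{for all }x\in E\text{ with }\tau/2\le\|x\|\le1.$$

We now verify the two instructions. Say that a test $z$ *passes* if $\langle z,\vartheta\rangle\ge1/B$, and that it *fails* if $\langle z,\vartheta\rangle\le-1/B$. A test may do neither.

**Lemma 5.** *If a test passes, the payload has a strictly smaller ratio $\Psi_t$ than the shadow of that test. If it fails, the payload has a strictly larger ratio.*

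*Proof.* Let $y$ be the payload and $\hat y=y/\|y\|$. Every test $z$ in the program has $\|z\|\le2$ and is supported outside the block of its payload. Therefore
$$Z\big(\tau(\hat y-\lambda z)\big)=\frac{\langle\hat y,\vartheta\rangle-\lambda\langle z,\vartheta\rangle}{\sqrt{\|\hat y\|_\circ^2+\lambda^2\|z\|_\circ^2}}.$$
The length of the middle phase and (G1) give
$$I\preceq V^\circ\preceq BI,\qquad \|\vartheta\|\le\|S^\circ\|\le B.\tag{4}$$
In particular, $B^{-1/2}\le\|\hat y\|_\circ\le1$, and so
$$Z\big(\tau(\hat y-\lambda z)\big)=Z(y)-\frac{\lambda\langle z,\vartheta\rangle}{\|\hat y\|_\circ}+O(\lambda^2B^{5/2}).$$
If the test passes or fails, the middle term has magnitude at least $\lambda/B=B^{-5}$. This exceeds the remainder $O(B^{-11/2})$ plus the two errors of size $B^{-6}$ from Lemma 4. ∎

Say that a register $c$ *holds* the node $a$ if $\ell_a<Z(c)\le\ell_a+\nu Q$.

**Lemma 6.** *Fewer than $Q^{10}$ payloads are ever played on any one register. During Raise$(c,a\mid\text{tests})$, the following hold.*

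1. *Every play of the payload leaves $Z(c)\le\ell_a+\nu Q$.*
2. *If some test fails, the payload is never played.*
3. *If all tests pass and $Z(c)\le\ell_a+\nu Q$ initially, then $c$ holds $a$ at the end.*

*Proof.* Suppose that $i<Q^{10}$ payloads have been played on $c$. The payload has $Z$-score $-r_i$, and the stopper has $Z$-score $-\ell_a$. By (G6) and Lemma 4, the payload strictly beats the stopper if $r_i<\ell_a$, and strictly loses to it otherwise. So if the payload is played, (G1) gives
$$r_{i+1}\le\max\{r_i,0\}+\nu Q/2\le\ell_a+\nu Q<3\sigma.$$
Thus every value visited by the register is below $3\sigma$. By (G5) and induction, $i$ never reaches $Q^{10}$. This proves the first claim and item 1.

The values of the tests do not change during the instruction, so item 2 follows from Lemma 5.

If all tests pass, the payload is played exactly when $Z(c)<\ell_a$. It cannot be played at all $Q^{10}$ steps. So $Z(c)>\ell_a$ at some step, and $Z(c)$ is unchanged for the rest of the instruction. Together with item 1, this gives item 3. ∎

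**Lemma 7.** *In each plane, the payloads played are exactly the measurements of the design (1), run on the noise sequence of that plane.*

*Proof.* Suppose that a register $c$ holds a node $a^\circ$. Its entry of $V^\circ$ is at most $1+Q^{10}\nu^2=1+Q^{-16}$, and $\nu Q=\sigma Q^{-2}$. Hence
$$\langle c,\vartheta\rangle=\frac{a^\circ U}{2Q}+O(\sigma Q^{-2}).$$
Half the spacing between these values is $U/(4Q)\ge\sigma/(8Q)$, which is much larger than both the error term and $1/B$. So $[c\ge a]$ passes if $a^\circ\ge a$ and fails otherwise. Likewise, $[c\le a]$ passes if $a^\circ\le a$ and fails otherwise.

We show by induction that, at the start of iteration $k$, the design has been followed through stage $k-1$, the register $c$ holds the current node $a^\circ$, and $c'$ is either unused or holds the parent of $a^\circ$. For $k=0$, this follows from Lemma 6.

In step 1 of the iteration, both tests pass for $a=a^\circ$, and one fails for every other $a$. By Lemma 5, the payload $y_{a^\circ}$ is played $4^k$ times, and no other payload is played. This is stage $k$ of the design.

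Now let $k<L$, and consider step 2.

- The instructions with $a<a^\circ$ use levels below $\ell_{2a^\circ}$. Whatever their tests do, item 1 of Lemma 6 shows that they leave $Z(c')\le\ell_{2a^\circ}+\nu Q$.
- The first instruction with $a=a^\circ$ makes $c'$ hold $2a^\circ$.
- For the second, $\langle z_{a^\circ},\vartheta\rangle=W_k/(2\|M_{a^\circ}q_j\|)$, where $\|M_{a^\circ}q_j\|\le Q^2$. By (G4), this test passes if $W_k>0$ and fails if $W_k<0$. So $c'$ ends up holding $2a^\circ+1$ in the first case and $2a^\circ$ in the second.
- The instructions with $a>a^\circ$ play no payload, because $[c\ge a]$ fails.

Thus $c'$ holds the correct child, while $c$ still holds $a^\circ$. The two registers exchange roles in the next iteration, which completes the induction. ∎

*Proof of Proposition 1.* By Lemma 7 and (G3), the middle phase ends with $\langle z^*,\vartheta\rangle\le-\sqrt{nL}/240$. Since $\|z^*\|_\circ\le1$, Lemma 4 gives
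$$\Psi_t(z^*)\ge\sqrt{nL}/240-B^{-6}\ge\Lambda$$
as long as $z^*$ has not been played. By (3), $\tilde f_t\le T^{-1/2}\le\Delta$, so Lemma 1 provides a bait with a smaller ratio. By induction, $z^*$ is never played on $\mathcal G$. Lemma 3 finishes the proof. ∎

### A.2 Proof of Proposition 2

Given $\theta=\theta^-$, the rewards of $e$ in the first phase sum to $-\gamma N+\sqrt N\zeta$, where $\zeta\sim N(0,1)$. Suppose that $|\zeta|\le1$, which has probability greater than $0.68$. The posterior odds of $\theta^+$ are then
$$\exp\big(-2\gamma^2N+2\gamma\sqrt N\zeta\big)\ge\exp\big(-\kappa/5-2\sqrt{\kappa/10}\big)\ge2\exp(-\kappa/4).$$
So $\theta^+$ has posterior probability $\pi\ge\exp(-\kappa/4)$.

Consider a step of the last phase such that all earlier steps of that phase played baits. A bait has the same reward distribution under $\theta^+$ and $\theta^-$, so $\pi$ is unchanged. We have $f_t^*(\theta^-)=0$ and $f_t^*(\theta^+)=\gamma$. Hence $m\tilde f_t/\gamma$ is binomial with parameters $m$ and $\pi$.

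Since $m\ge\exp(\kappa)$, we have $m\pi\ge\exp(3\kappa/4)\ge T^{3/2}$. By the Chernoff bound, $\tilde f_t\ge\gamma\pi/2$ except with probability $\exp(-T^{3/2}/8)$. When this holds, $1/\varrho\ge\exp(\kappa)$ gives
$$\Psi_t(\varrho o)=\frac{\tilde f_t}{\varrho}\ge\frac{\gamma T^{3/2}}2\ge\Lambda.$$
Since $\tilde f_t\ge0$, we also have
$$\Psi_t(e)\ge\frac{\gamma N-\sqrt N}{\sqrt{N+1}}\ge\frac{\gamma\sqrt N}2=\Lambda.$$

Finally, $\tilde f_t\le\gamma=2\Lambda/\sqrt N\le\Delta$, because $\omega^2N\ge n\log T/10\ge64$. On $\mathcal C$, Lemma 1 shows that a bait is played again. So baits are played throughout the last phase with probability at least
$$0.68-1/T-T\exp(-T^{3/2}/8)\ge1/2.\qquad∎$$

### A.3 Proof of Proposition 3

Let $\delta=\exp(-\Gamma)T^{-2}$ and $\beta=\beta(\delta)$, and let $\mathcal E$ be the corresponding event of Theorem 3. Define
$$D_t=\max\Big\{-1,\ \max_{X\in\mathcal A_t}\big(\langle X,\hat\theta_t\rangle+\beta w_t(X)\big)\Big\}.$$
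On $\mathcal E$, the inner maximum is at least $f_t^*(\theta)\ge-1$, so it equals $D_t$.

The quantity $D_t$ is determined by the history, and given the history each sample has the same law as $\theta$. Hence $\Pr(f_t^*(\tilde\theta_i)>D_t)\le\delta$. A union bound gives $\Pr(\tilde f_t>D_t)\le m\delta$. Convexity gives $\mathbb E(\tilde f_t-D_t)_+\le2\delta$. Using Markov's inequality on the latter, we obtain
$$\Pr\big(\tilde f_t>D_t+\varrho/\sqrt T\big)\le\min\{m\delta,\ 2\delta\sqrt T/\varrho\}\le2T^{-3/2}.$$

Suppose that $\mathcal E$ occurs and $\tilde f_t\le D_t+\varrho/\sqrt T$. Every action has $w_t(X)\ge\varrho/\sqrt T$, so the action attaining $D_t$ has ratio at most $\beta+1$. The same is then true of $X_t$, which gives
$$\tilde f_t-\langle X_t,\theta\rangle\le(2\beta+1)\,w_t(X_t).$$
In all other cases, the left side is at most 2. Since $\mathbb E\tilde f_t=\mathbb Ef_t^*(\theta)$, Theorem 3 yields
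$$\mathrm{BayesRegret}(T)\le(2\beta+1)\sqrt{2dT\log(1+T)}+2T\big(\delta+2T^{-3/2}\big).$$
The claim follows because $\beta=O(\sqrt{d\log T+\Gamma})$. ∎

### A.4 Final Step of Proof

In the last phase of either instance, the optimal mean is at least $-T^{-1/2}$. By Lemma 1, each play of a bait costs at least $\Delta/2$. The regret at every step is nonnegative. So Propositions 1 and 2 give, in their respective instances,
$$\mathrm{BayesRegret}(T)=\Omega(T\Delta)=\Omega\big(\Lambda\sqrt{dT\log T}\big).\tag{5}$$

*Proof of Theorem 1.* All actions in Instance I are unit vectors, and $\Lambda=\Theta(\sqrt{d\log T})$. Apply (5). ∎

*Proof of Theorem 2.* The upper bound follows from Proposition 3 and the trivial bound $2T$.

Instance I belongs to $\mathcal I(d,T,\varrho)$ for every $\varrho$, so $\mathcal R=\Omega(d\sqrt T\log T)$. This suffices if $\Gamma<2\log T$. Otherwise, (5) for Instance II also gives
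$$\mathcal R=\Omega\big(\sqrt{\kappa\,dT\log T}\big)=\Omega\big(\min\{T,\sqrt{\Gamma\,dT\log T}\}\big).$$
The larger of these two lower bounds has the claimed order. ∎

### A.5 Deferred Proofs of Lemmas

*Proof of Lemma 1.* Since $\Lambda\ge200$ and $d\le13n$, we have $\Delta\ge9\sqrt{d\log T/T}$. In both instances, the projection of $\theta$ onto $\mathrm{span}(e',h_1,\dots,h_n)$ is within $T^{-1/2}$ of $-\Delta e'$. As $\xi_k^2\le1/4$, a bait has mean at most
$$-\tfrac{\sqrt3}2\Delta+T^{-1/2}\le-\Delta/2-T^{-1/2}.$$

By (2), $\langle e',\hat\theta_t\rangle\ge-2\Delta$. Choose the bait $X$ whose sign agrees with that of $\langle h_j,\hat\theta_t\rangle$. Then $\langle X,\hat\theta_t\rangle\ge-2\Delta$.

On visit $k$ to index $j$,
$$h_j^\top V_th_j\le1+\sum_{i<k}\xi_i^2=(1+\omega^2)^k.$$
By Cauchy–Schwarz, $w_t(X)\ge|\langle X,h_j\rangle|/\|h_j\|_{V_t}\ge\omega$. Therefore $\Psi_t(X)\le3\Delta/\omega<\Lambda$. ∎

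*Proof of Lemma 2.* Consider one copy. Let $M$ be its final ridge design matrix, and let $S$ be the sum of the measured vectors weighted by their responses. Summation by parts and (1) give
$$S_q=\frac{W_L}2,\qquad S_p=\frac12\Big(g_LW_L-\varepsilon\sum_{k<L}2^{-k}|W_k|\Big).$$
The $p$-coordinate of $M^{-1}S$ is $(S_p-\bar gS_q)/J$, where
$$\bar g=\frac{M_{pq}}{M_{qq}},\qquad J=M_{pp}-\frac{M_{pq}^2}{M_{qq}}=1+\min_{g\in\mathbb R}\Big\{g^2+\frac14\sum_{k\le L}4^k(g_k-g)^2\Big\}.$$

We have $|g_L-g_k|\le\varepsilon2^{1-k}$. Taking $g=g_L$ shows that
$$1\le J\le1+4\varepsilon^2+\varepsilon^2L\le3.$$
The same bound on $|g_L-g_k|$ gives
$$|g_L-\bar g|=\frac{\big|g_L+\frac14\sum_k4^k(g_L-g_k)\big|}{M_{qq}}\le\frac{2\varepsilon+\varepsilon2^{L-1}}{4^{L-1}}\le4\varepsilon2^{-L}.$$
Hence the $p$-coordinate is at most
$$2\varepsilon\,2^{-L}|W_L|-\frac\varepsilon6\sum_{k<L}2^{-k}|W_k|.$$

Each $2^{-k}W_k$ is a centered Gaussian with variance in $[1,4/3]$. Its absolute value has mean below 1, and is below $1/10$ with probability at most $0.08$. We apply Markov's inequality twice, across the $n$ copies.

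- With probability at least $0.84$, at least half of the $nL$ terms $2^{-k}|W_k|$ with $k<L$ are at least $1/10$.
- With probability at least $0.9$, the $n$ terms $2^{-L}|W_L|$ sum to at most $10n$.

When both events occur, the $p$-coordinates sum to at most $\varepsilon n(20-L/120)$. For $L\ge4800$, this is at most $-n\sqrt L/240$. ∎

*Proof of Lemma 3.* The events (G2) and (G3) are independent, and their probabilities are at least $0.135$ and $0.74$. Both hold with probability at least $0.099$. It remains to show that the other conditions remove a probability that tends to zero as $Q\to\infty$. Recall that $n\le Q$.

Condition (G1) fails with probability at most $1/T+2Q^{13}\exp(-Q^2/8)$. Condition (G4) fails with probability at most $n(L+1)Q^{-3}$.

For (G5), it suffices that a standard Gaussian random walk reaches $6\sigma/\nu=6Q^3$ within $Q^{10}$ steps. Embed the walk in a Brownian motion. By the reflection principle, the motion stays below $7Q^3$ on $[0,Q^{10}]$ with probability $O(Q^{-2})$. The probability that it moves by more than $Q^3$ from its starting point within one of the $Q^{10}$ unit intervals is at most $4Q^{10}\exp(-Q^6/2)$. A union bound over the $2n$ registers gives failure probability $O(1/Q)$.

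For (G6), the case $i=0$ follows from (G2). For $i\ge1$, the variable $r_i$ is Gaussian with standard deviation at least $\nu/2$, and it is independent of $\ell_a$. A union bound over registers, indices and nodes gives failure probability
$$O\big(Q\cdot Q^{10}\cdot Q\cdot B^{-2}/\nu\big)=O(Q^{-3}).\qquad∎$$

*Proof of Lemma 4.* The baits and $e'$ are orthogonal to $E\oplus\mathrm{span}(e)$, so they do not affect the statistics on that subspace. There we may write
$$V_t=\begin{pmatrix}G&b\\ b^\top&v\end{pmatrix},\qquad G=I+\sum_s x_sx_s^\top,\qquad b=\sum_s\sqrt{1-\|x_s\|^2}\;x_s.$$
The sums run over the earlier steps of the middle phase, with $X_s=\bar x_s$. Let $S=\sum_sY_sx_s$.

There are at most $Q^{13}$ such steps. Shadows and stoppers have norm at most $2\tau$. At each of these steps, $|Y_s-\eta_s|\le T^{-1/2}$, and $|Y_s|\le Q$ by (G1). Consequently,
$$\|b\|\le Q^{13},\qquad \|G^{-1}-(V^\circ)^{-1}\|\le\|G-V^\circ\|\le B\tau^2,\qquad \|S-S^\circ\|\le3B\tau.$$

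We first treat the numerator of the ratio. By (2) and $d\le Q$,
$$|\langle e,\hat\theta_t\rangle|\le QT^{-1/2}\le Q\tau^2.$$
The normal equations show that the projection of $\hat\theta_t$ onto $E$ is $G^{-1}(S-\langle e,\hat\theta_t\rangle b)$. By the bounds above and (4), this is within $O(B\tau)$ of $\vartheta$. Using (3) and $\|x\|\ge\tau/2$, we get
$$\langle\bar x,\hat\theta_t\rangle-\tilde f_t=\langle x,\vartheta\rangle+O(B\tau\|x\|).\tag{6}$$

For the denominator, block inversion gives
$$w_t(\bar x)^2=x^\top G^{-1}x+\Big(\sqrt{1-\|x\|^2}-b^\top G^{-1}x\Big)^2w_t(e)^2.$$
The last term is at most $5B^2/T\le5B^2\tau^4\le20B^2\tau^2\|x\|^2$. Since $\|x\|_\circ^2\ge\|x\|^2/B$, it follows that
$$w_t(\bar x)=\|x\|_\circ\big(1+O(B^3\tau^2)\big).\tag{7}$$

By (4), $|Z(x)|\le B^{3/2}$. Dividing (6) by (7) gives
$$-\Psi_t(\bar x)=Z(x)+O\big(B^{3/2}\tau+B^{9/2}\tau^2\big)=Z(x)+O(B^{-13/2}).$$
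For large $T$, the error is at most $B^{-6}$. ∎
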